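# One Rank per Layer: The Exact Depth of $k$-th Largest Retrieval in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head retrieves the largest token cheaply, and Yu et al. (2026a) proved that it cannot do the same for the second largest. We determine how far additional layers and heads extend this ability. For Transformers without positional encoding, with cost measured by parameter count, weight magnitude and softmax scale, efficient retrieval of the $k$-th largest of $T$ tokens requires exactly $k$ layers. With $k$ layers, two heads and embedding dimension $8$, precision $\varepsilon$ costs $(T/\varepsilon)^{O(1)}$. With fewer layers, and any fixed head count and embedding dimension, it costs at least $\varepsilon^{-T^\gamma}$ for large $T$ and small $\varepsilon$, where $\gamma>0$ depends on the architecture. Thus every depth is separated from the next, and no fixed number of heads replaces one layer. The lower bound is unconditional and holds for unmasked softmax attention in exact arithmetic. We also show that the hierarchy collapses if positional encoding or an exponentially large softmax scale is allowed.

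## 1 Introduction

Selecting the few highest-ranked items in a context is a basic operation for Transformers (Vaswani et al., 2017). Its approximation theory has mainly been developed for one layer. Yu et al. (2026b) showed that too few heads make certain retrieval tasks cost $\varepsilon^{-\Omega(T)}$ parameters. Yu et al. (2026a) separated one layer from two, and proved a similar bound for a single head retrieving the $k$-th largest token when $k\ge2$. This last result motivates their InfoFlow model, which predicts the behavior of deeper networks from a list of postulated propagation rules.

The one-head theorem leaves open what a deep network can retrieve. Removing the maximum repeatedly suggests that $k$ layers should suffice, but much faster methods seem possible. Different heads could look for different ranks. Tokens could find their neighbors in sorted order and use pointer doubling. Diffuse attention could estimate the distribution of the input and guide later layers. We prove that, in the worst case, no such method saves even one layer.

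We make three contributions. **I**: We show that an $L$-layer Transformer efficiently retrieves the $L$ largest and the $L$ smallest tokens, and no other rank (Theorem 1). **II**: We develop an adversary for multi-layer softmax attention that gives away one high-ranked token per layer, however many heads there are (Section 5). **III**: We show that three layers retrieve every rank if the softmax scale is free, and that two layers retrieve any fixed rank with positional encoding (Theorem 2).

## 2 Related Work

Yun et al. (2020) proved universality of Transformers, and Jiang and Li (2024) obtained single-layer approximation rates. The closest result to ours is Theorem 2 of Yu et al. (2026a), which treats one head with a monotone score in one layer. Its exponent is linear in $T$, and it allows any softmax scale. Our exponent is a smaller power of $T$, but we allow arbitrary scores, head counts and depths, and we locate the exact depth threshold. The idea of finding inputs with matching attention sums by pigeonhole comes from that paper and Yu et al. (2026b).

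Several multi-layer lower bounds are known in other settings. Sanford et al. (2024) gave conditional depth bounds through parallel computation. Chen et al. (2024) proved unconditional depth–width tradeoffs for finite-precision decoders, using the causal mask. Yang et al. (2025) established a depth hierarchy for fixed-precision Transformers on formal languages. Dooley et al. (2026) derived inexpressibility results for real-valued Transformers from VC dimension bounds. None of these determines the depth needed for an order statistic. In the RASP language of Weiss et al. (2021), sorting has constant depth because order comparison is an attention primitive. Our results show that softmax attention of fixed dimension pays heavily for this primitive.

Restricting the input one layer at a time follows Hahn (2020) for hard attention, and resembles the multi-pass selection adversary of Munro and Paterson (1980). Our combinatorial tools are the geometric Ramsey method of Alon et al. (2005) and the sunflower lemma of Erdős and Rado (1960).

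## 3 Preliminaries and Problem Formulation

The input is $X_T=(x(1),\dots,x(T))\in[0,1]^T$. The target $F_k(X_T)$ is its $k$-th largest entry, counted with multiplicity.

We use the architecture of Yu et al. (2026a) without positional encoding. A *feed-forward block* is a tanh network with one hidden layer and biases. One such block embeds each token in $\mathbb R^E$, and a trainable classification token is appended. Each layer updates the state $z$ of every token, including the classification token, by

$$
z\longmapsto \Phi\Big(z+W_O\operatorname{Concat}_{i=1}^H W_{V,i}\operatorname{Av}(q_i)\Big),
\qquad q_i=\beta W_{K,i}^{\top}W_{Q,i}z,
$$

where

$$
\operatorname{Av}(q)=\frac{\sum_{s=1}^T e^{\langle q,z(s)\rangle}z(s)}{\sum_{s=1}^T e^{\langle q,z(s)\rangle}}.
$$

The block $\Phi$ and the matrices depend on the layer, each head has dimension $E/H$, and $\beta>0$ is the softmax scale. We call the $q_i$ the *queries* of the token. The output is the first coordinate of the classification token after $L$ layers. We call this an $(L,H,E)$-Transformer. Layers of unequal dimensions are covered by padding with zeros.

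A Transformer *$\varepsilon$-approximates* a target if its error is at most $\varepsilon$ on all of $[0,1]^T$. Its *cost* is

$$
\max\{\text{number of parameters},\ \text{largest parameter magnitude},\ \beta\}.
$$

Retrieval is *efficient* at depth $L$ if, for some $H,E,C$ independent of $T$, cost $O_T(\varepsilon^{-C})$ suffices. Charging for $\beta$ does not obstruct ordinary maximum retrieval, because for real $y_1,\dots,y_T$,

$$
0\le\max_s y_s-\frac{\sum_s e^{\beta y_s}y_s}{\sum_s e^{\beta y_s}}\le\frac{\log T}{\beta}. \tag{1}
$$

## 4 The Depth Required for Rank Retrieval

### 4.1 Separation Between Consecutive Depths

Our main result identifies the ranks that each depth can reach.

**Theorem 1 (Informal).**

1. If $L<k\le T-L$, an $L$-layer Transformer with any fixed head count and embedding dimension needs cost $\varepsilon^{-T^{\Omega(1)}}$ to $\varepsilon$-approximate $F_k$.
2. A $k$-layer Transformer with two heads and embedding dimension $8$ does so at cost $(T/\varepsilon)^{O(1)}$.

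Appendix A.1 contains the formal statement and proof. By symmetry, the second part also covers the $k$-th smallest token. Hence the two parts together classify all ranks. In particular, for fixed $k$, retrieval of $F_k$ is efficient at depth $L$ if and only if $L\ge k$.

The hard inputs consist of distinct points on a grid of spacing $3\varepsilon$, so the obstruction does not come from ties. The same threshold holds for top-$k$ average pooling, $\frac1k\sum_{j\le k}F_j$.

### 4.2 The Roles of Softmax Scale and Positional Encoding

Theorem 1 charges for $\beta$ and excludes positional encoding. Neither condition can be removed.

**Theorem 2 (Informal).**

1. If $\beta$ may be exponentially large, three layers and two heads approximate every $F_k$ with polynomially many parameters of polynomial magnitude.
2. With positional encoding, two layers and $k$ heads approximate $F_k$ at polynomial cost for each fixed $k$.

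Appendix A.2 contains the formal statement and proof. In the first construction, the large scale turns a rank-one score into an order comparison. In the second, positions let the tokens divide the search among themselves.

## 5 Mechanisms Behind the Lower Bound

We maintain a large family of inputs on which the state of a token is almost determined by its own value. Three mechanisms carry this property through one more layer.

**Mechanism I: Screening.** We shrink the set of candidate values, and fix one token above it and two below it. Every query then either ignores the candidates, except possibly its own, or weights them almost uniformly. The same three tokens serve all heads. Only the upper one uses up a rank.

**Mechanism II: Compensation.** An almost uniform head sees only a bounded number of moments of the candidate states. To each candidate, now called a *leader*, we attach smaller *companion* tokens so that the moments of the resulting packet do not depend on the leader. Since companions are smaller, they use up no rank.

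**Mechanism III: Decoupling.** Companions carry information about their leader, which later layers could retrieve. We therefore give each leader two companion sets. The leader together with both sets contributes a constant *minus* the leader's own moments. These negative contributions let us freeze all old companions while new candidates remain free to vary.

After $L<k$ layers, the $k$-th largest token can still be changed without noticeably changing the output.

## 6 Discussion and Outlook

The max-position principle of InfoFlow has an exact multi-layer counterpart for order statistics: each layer advances one rank from each end. InfoFlow's update rule allows information sets to grow by a factor of $H+1$ per layer. Theorem 1 shows that this growth cannot be directed at consecutive ranks on all inputs.

**Limitation.** The lower bound is a worst-case statement for fixed $H,E,T$ as $\varepsilon\to0$. The exponent $\gamma$ and the required precision are very small, and we do not determine the optimal dependence on $T$. The constructions use weights of polynomial magnitude, whereas the lower bound also covers weights bounded by one. We make no claim about training or average-case error.

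## Appendix A. Formal Statements and Proofs

### A.1 Formal statement and proof of Theorem 1

**Theorem 3 (Formal Version of Theorem 1).**

1. For all $L,H,E$ there are $\gamma>0$ and $T_0$ with the following property. Let $T\ge T_0$ and $L<k\le T-L$, and let $\varepsilon$ be sufficiently small in terms of $L,H,E,T$. Then every $(L,H,E)$-Transformer that $\varepsilon$-approximates $F_k$ has cost at least $\varepsilon^{-T^\gamma}$.
2. There is an absolute constant $c$ such that, for $1\le k\le T$ and $0<\varepsilon\le1/2$, some $(k,2,8)$-Transformer of cost at most $(T/\varepsilon)^c$ $\varepsilon$-approximates $F_k$.

**Proof Sketch.** Lemmas 1–4 establish screening and Lemma 5 establishes compensation. Lemma 6 combines them into an induction on layers, which gives the first part. For the second part, one head lowers a threshold and the other counts the tokens above it.

Besides Ramsey's theorem and standard convex geometry, the lower bound uses two published results.

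- **Homogeneous pairs** (Alon et al., 2005, Theorem 1.3). Any two finite multisets in $\mathbb R^d$ have submultisets, each of relative size at least $2^{-d-1}$, between which the inner products are either all nonnegative or all negative.
- **Sunflowers** (Erdős and Rado, 1960). Among more than $s!(p-1)^s$ distinct sets of size $s$, there are $p$ whose pairwise intersections all equal one set, called the core.

#### Notation for the first part

Fix $L,H,E,T$ and an integer $C\ge2$, and consider a Transformer of cost at most $\varepsilon^{-C}$. Tanh is $1$-Lipschitz, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence there is an integer $c_0=c_0(L,H,E)\ge1$ such that $P=\varepsilon^{-c_0C}$ bounds each of the following:

- the Euclidean norm of every state and query;
- the Lipschitz constant of each layer, measured by the maximum over tokens, on a ball containing all states that occur;
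- the Lipschitz constant of a token's new state as a function of its $H$ attention averages.

A *constant* may depend on $L,H,E,C,T$, but not on $\varepsilon$ or the weights. We always take $P$ sufficiently large in terms of the constants, and put $\Lambda=(\log P)^2$. For a constant integer $A\ge2$, $\operatorname{poly}(A)$ denotes $A^c$ for some positive integer $c$ depending **only on $L,H,E$**.

For sets of reals, $Y<U$ means that every element of $Y$ is below every element of $U$. For a vector-valued map $\psi$, write $\psi(S)=\sum_{v\in S}\psi(v)$.

#### Screening

In Lemmas 1–4, $U$ is a finite set of reals with $|U|\ge P^{1/A}$. We are given maps $\xi,q_1,\dots,q_r:U\to\mathbb R^E$ with $r\le A$, and a set $\mathcal Q\subset\mathbb R^E$ whose size is bounded by a constant. All these vectors have norm at most $P$. Define

$$
\operatorname{osc}_W(q)=\max_{v,v'\in W}\langle q,\xi(v)-\xi(v')\rangle,
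\qquad
\chi(u,v)=\{i:\langle q_i(u),\xi(v)-\xi(u)\rangle\ge-\Lambda\}.
$$

We say that $b$ *screens $W$ from $q$* if

$$
\operatorname{osc}_W(q)\le\max\Big\{\Lambda,\ \min_{v\in W}\langle q,\xi(b)-\xi(v)\rangle\Big\}.
$$

This property passes to nonempty subsets of $W$.

**Lemma 1 (Shrinking).** For $0<t\le1$, every nonempty $W\subseteq U$ has a subset $W'$ with $|W'|\ge(t/5)^E|W|$ and $\operatorname{osc}_{W'}(q)\le t\operatorname{osc}_W(q)$ for all $q$.

*Proof.* The set $K=\operatorname{conv}(\xi(W)-\xi(W))$ is the unit ball of a norm on its span, and a translate of $K$ contains $\xi(W)$. By the usual volume bound, at most $(1+4/t)^E$ translates of $(t/2)K$ cover it. Keep the points in the most populated translate. Their differences lie in $tK$. ∎

**Lemma 2 (A homogeneous subset).** There are $W\subseteq U$ with $|W|\ge P^{1/\operatorname{poly}(A)}$ and sets $I^+,I^-$ such that $\chi(u,v)=I^+$ and $\chi(v,u)=I^-$ for all $u<v$ in $W$.

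*Proof.* For fixed $u$, the set $\chi(u,v)$ records which of $r$ closed halfspaces contain $\xi(v)$. It therefore takes at most $(r+1)^E$ values. Keeping a fraction $2^{-2^r}$ of $U$, we may assume that this list of values is the same for all $u$. Color each pair $u<v$ by $(\chi(u,v),\chi(v,u))$. There are at most $R=(r+1)^{2E}$ colors.

The condition $i\in\chi(u,v)$ says that the vectors

$$
\big(q_i(u),\,\Lambda-\langle q_i(u),\xi(u)\rangle\big)\quad\text{and}\quad(\xi(v),1)
$$

in $\mathbb R^{E+1}$ have nonnegative inner product. Apply the homogeneous-pairs theorem $2r$ times to the lower and upper halves of any subset $Z$ with $|Z|\ge2$. This gives $Z_1<Z_2$, with all pairs between them of one color, and with $|Z_1|,|Z_2|\ge|Z|/\kappa$, where $\kappa=2^{2r(E+2)+2}$.

Let $\omega_c(Z)$ be the largest size of a subset of $Z$ all of whose pairs have color $c$. For every $c$ we have $\omega_c(Z)\ge\sqrt{\omega_c(Z_1)\omega_c(Z_2)}$. For the color between $Z_1$ and $Z_2$ the two sizes add, so this bound doubles. By induction, $|Z|\ge\kappa^j$ implies $\prod_c\omega_c(Z)\ge2^j$. Thus some $\omega_c(Z)$ is at least $\frac12|Z|^{1/(R\log_2\kappa)}$. Finally, $R\log_2\kappa\le\operatorname{poly}(A)$. ∎

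**Lemma 3 (Bracketing).** Let $\eta>0$ be a constant. Every $W\subseteq U$ with $|W|\ge P^\eta$ contains $b^-<W'<b^+$ such that $|W'|\ge P^{-\eta}|W|$ and:

(a) for each $q\in\mathcal Q$, one of $b^-,b^+$ screens $W'$ from $q$;

(b) if $u\in W'$, $b\in\{b^-,b^+\}$ and $i\in\chi(u,b)$, then $b$ screens $W'$ from $q_i(u)$.

*Proof.* We first pass to a subset that is not concentrated in any thin slab. Let $\mathbb B$ be the Euclidean unit ball, and for nonempty $Z\subseteq W$ put

$$
K_Z=\operatorname{conv}\big((\xi(Z)-\xi(Z))\cup P^{-1}\mathbb B\big).
$$

Set $\theta=\eta/(4E)$ and choose $Z$ maximizing $|Z|\operatorname{vol}(K_Z)^{-\theta}$. All these bodies lie between $P^{-1}\mathbb B$ and $2P\mathbb B$, so $n=|Z|\ge(2P^2)^{-\eta/4}|W|$.

Let $t\in(0,1)$ be a constant to be chosen. Call $q$ *steep* if $\|q\|\le P$ and $h=\operatorname{osc}_Z(q)\ge\Lambda/t$. For steep $q$ and $u\in Z$, put

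$$
S(q,u)=\{v\in Z:|\langle q,\xi(v)-\xi(u)\rangle|\le th\}.
$$

The maximum of $\langle q,\cdot\rangle$ on $K_Z$ is $h$, while $K_{S(q,u)}\subseteq K_Z\cap\{|\langle q,\cdot\rangle|\le2th\}$. This slab has volume at most $2Et\operatorname{vol}(K_Z)$. Indeed, the central section of $K_Z$ is the largest parallel section by Brunn's theorem, and $K_Z$ contains a double cone over it reaching the levels $\pm h$. Maximality of $Z$ now gives

$$
|S(q,u)|\le(2Et)^\theta n. \tag{2}
$$

Call a triple $b^-<u<b^+$ in $Z$ *monotone* if $\langle q,\xi(\cdot)\rangle$ is monotone on it for each $q\in\mathcal Q$. Color pairs by the outcomes of these $|\mathcal Q|$ comparisons. By Ramsey's theorem, for some constant $J$, every $J$ points contain a monotone triple. Double counting gives at least $\binom n3/\binom J3\ge\alpha n^3$ monotone triples, for a constant $\alpha>0$ independent of $t$.

Discard a triple if either endpoint lies in $S(q,u)$ for some steep $q\in\mathcal Q\cup\{q_1(u),\dots,q_r(u)\}$. By (2), we discard at most $2(r+|\mathcal Q|)(2Et)^\theta n^3$ triples. Choose $t$ to make this at most $\alpha n^3/2$. Some pair $b^-,b^+$ then has at least $\alpha n/2$ surviving middle points. Lemma 1 gives a subset $W'$ of these with

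$$
\operatorname{osc}_{W'}\le\tfrac t2\operatorname{osc}_Z,\qquad |W'|=\Omega(n)\ge P^{-\eta}|W|.
$$

Let $u\in W'$ and $q\in\mathcal Q\cup\{q_1(u),\dots,q_r(u)\}$, and suppose an endpoint $b$ satisfies $\langle q,\xi(b)-\xi(u)\rangle\ge-\Lambda$. If $q$ is not steep, then $\operatorname{osc}_{W'}(q)\le\Lambda$. If $q$ is steep, this inner product has absolute value greater than $th\ge\Lambda$, so it exceeds $th$. Then for all $v\in W'$,

$$
\langle q,\xi(b)-\xi(v)\rangle\ge th/2\ge\operatorname{osc}_{W'}(q).
$$

In both cases $b$ screens $W'$ from $q$. This proves (b). It also proves (a), since monotonicity supplies an endpoint with nonnegative inner product. ∎

The screening tokens issue queries of their own. The next lemma controls these as well, still using only one upper token.

**Lemma 4 (One upper token suffices).** There are $A_*=\operatorname{poly}(A)$ and $b_0<b^-<V^*<b^+$ in $U$, with $|V^*|\ge P^{1/A_*}$, such that the following holds for $B=\{b_0,b^-,b^+\}$. For every $u\in V^*\cup B$, each $q\in\mathcal Q\cup\{q_1(u),\dots,q_r(u)\}$ is either

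- *flat*: $\operatorname{osc}_{V^*}(q)\le P^{-1/A_*}$; or
- *dominated*: some $p\in B\cup\{u\}$ satisfies $\langle q,\xi(p)-\xi(v)\rangle\ge\Lambda$ for all $v\in V^*\setminus\{u\}$.

*Proof.* Take $W,I^+,I^-$ from Lemma 2, with $|W|\ge P^{3a}$ and $1/a=\operatorname{poly}(A)$. Fix a constant integer $N>2^{|\mathcal Q|+r}$ and put $\eta=a/(N+1)$.

Apply Lemma 3 to $W$, keeping the lower point $b_0$ and the middle set $W_0$. Let $\mathcal Q'=\mathcal Q\cup\{q_i(b_0):i\le r\}$. Apply Lemma 3 another $N$ times with $\mathcal Q'$, obtaining $b_j^-<W_j<b_j^+$ inside $W_{j-1}$. Every $W_j$ has size at least $P^{2a}$.

Let $\mathcal Q_j$ be the set of $q\in\mathcal Q'$ from which $b_j^+$ screens $W_j$. By pigeonhole, $\mathcal Q_j=\mathcal Q_{j'}$ for some $1\le j<j'\le N$. Set $b^+=b_j^+$ and $b^-=b_{j'}^-$. Apply Lemma 1 to $W_{j'}$ with $t=5P^{-a/E}$ to obtain $V^*$ of size at least $P^a$, and put $A_*=2E/a$.

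Suppose a point of $B$ screens $W_{j'}$ from $q$. If $\operatorname{osc}_{W_{j'}}(q)>\Lambda$, then $q$ is dominated. Otherwise $\operatorname{osc}_{V^*}(q)\le5\Lambda P^{-a/E}$, and $q$ is flat. It remains to check the following exhaustive cases.

1. If $q\in\mathcal Q_j$, then $b^+$ screens. If $q\in\mathcal Q'\setminus\mathcal Q_j$, then $q\notin\mathcal Q_{j'}$, so $b^-$ screens by Lemma 3(a). This covers $\mathcal Q$ and the queries of $b_0$.
2. If $q=q_i(u)$ with $u\ne b_0$ and $i\in I^-$, then $u\in W_0$, so $b_0$ screens by Lemma 3(b).
3. If $q=q_i(b^+)$ with $i\notin I^-$, then $q$ is dominated with $p=b^+$, because $V^*<b^+$.
4. If $q=q_i(u)$ with $u\in V^*\cup\{b^-\}$ and $i\in I^+$, then $u\in W_j$, so $b^+$ screens by Lemma 3(b).
5. If $q=q_i(u)$ with $i\notin I^+\cup I^-$, then $q$ is dominated with $p=u$. ∎

The size of $\mathcal Q$ affects how large $P$ must be, but it does not affect $A_*$. We can therefore let $\mathcal Q$ contain the queries of up to $T+1$ tokens.

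#### Compensation

**Lemma 5 (Companions).** Let $V$ be a finite set of reals with $|V|\ge P^{1/A}$. Let $\psi:V\to\mathbb Z^R$ satisfy $R\le A$ and $\|\psi\|_\infty\le P^A$. Then there are $U\subseteq V$ with $|U|\ge P^{1/\operatorname{poly}(A)}$ and pairwise disjoint, possibly empty sets $Y(u)\subseteq V$ for $u\in U$, such that $Y(u)<U$, $|Y(u)|\le\operatorname{poly}(A)$, and $\psi(u)+\psi(Y(u))$ is independent of $u$.

*Proof.* Take $J=4A^3$ blocks $V_1<\dots<V_J$ in $V$, each of size $\lfloor|V|/J\rfloor$. Put $\Sigma_0=\{0\}$ and

$$
\Sigma_j=\{\psi(v_1)+\dots+\psi(v_j):v_i\in V_i\}.
$$

Since $|\Sigma_J|\le(2JP^A+1)^R\le P^{2A^2}$, some $j$ satisfies $|\Sigma_j|\le P^{1/(2A)}|\Sigma_{j-1}|$.

Consider the map $(u,\tau)\mapsto\psi(u)+\tau$ from $V_j\times\Sigma_{j-1}$ to $\Sigma_j$. Some value $\sigma$ has at least $|V_j|P^{-1/(2A)}\ge P^{1/(3A)}$ preimages, and these have distinct $u$. For each such $u$, choose a set $\widehat Y(u)$ with one point in each earlier block and $\psi(u)+\psi(\widehat Y(u))=\sigma$.

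If one set $\widehat Y(u)$ occurs at least $P^{1/(6A)}$ times, keep the corresponding $u$ and take $Y(u)=\varnothing$. Otherwise there are at least $P^{1/(6A)}$ distinct sets of size $j-1<J$. They contain a sunflower with at least $P^{1/(6AJ)}$ members. Keep one $u$ for each member and delete the core from $\widehat Y(u)$. This makes the sets disjoint and changes every sum by the same vector. ∎

#### Induction on layers

Reversing the order of $[0,1]$ throughout the argument exchanges $k$ with $T+1-k$. We may therefore assume $L<k\le(T+1)/2$. Let $G=3\varepsilon\mathbb Z\cap[0,1]$. Our inputs are $T$-element subsets of $G$. Their ordering is irrelevant because there is no positional encoding.

**Definition.** For an integer $m\ge1$, an $(l,A,m)$-*frame* consists of disjoint sets $X_0,V\subseteq G$, a set of leaders $U\subseteq V$, a map $\psi:V\to\mathbb Z^R$, and companion sets $Y_1(u),Y_2(u)\subseteq V$ for $u\in U$. All companion sets are pairwise disjoint and lie below $U$. We require four properties.

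- **(F1)** We have $|U|\ge P^{1/A}$, $R\le A$, $\|\psi\|_\infty\le P^A$ and $|Y_j(u)|\le A$. The first coordinate of $\psi$ is identically $1$.
- **(F2)** For $j=1,2$, the *packet* $Z_j(u)=\{u\}\cup Y_j(u)$ has $\psi(Z_j(u))=\sigma_j$, independently of $u$. Call $X_0\cup S$ *admissible* if $S\subseteq V$ and $\psi(S)=m(\sigma_1+\sigma_2)$. Admissible sets have exactly $T$ elements.
- **(F3)** Exactly $k-1-L+l$ elements of $X_0$ lie above $U$, and the others lie below $U$.
- **(F4)** On any two admissible inputs, the states of a common token after $l$ layers differ by at most $\tau_l=P^{-2(L+1-l)}$. The same holds for the classification token.

In particular, $X_0$ together with $m$ packets of each type, on distinct leaders, is admissible.

**Lemma 6 (One layer uses one rank).** There is a positive integer $c_1=c_1(L,H,E)$ with the following property. If $l<L$ and an $(l,A,m)$-frame exists with $m\ge A^{c_1}$, then an $(l+1,A^{c_1},m')$-frame exists with $m'\ge m/A^{c_1}$.

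*Proof.* **Step 1: screen the next layer.** Every element of $X_0$ or of a packet occurs in an admissible input. For each such token $x$, and for the classification token, fix one admissible input containing it. Let $\xi(x)$ be its state after $l$ layers on that input. By (F4), this *reference state* is within $\tau_l$ of its state on every admissible input containing it.

For $u\in U$, let $q_1(u),\dots,q_r(u)$ list the layer-$(l+1)$ queries computed from the reference states of $\{u\}\cup Y_1(u)\cup Y_2(u)$. The first coordinate of $\psi$ shows that $r$ is independent of $u$, and $r\le H(2A+1)$. Let $\mathcal Q$ contain the corresponding queries of $X_0$ and of the classification token. Lemma 4, with $H(2A+1)$ in place of $A$, gives $B,V^*\subseteq U$ and $A_*\le\operatorname{poly}(A)$.

**Step 2: build new packets.** Put $D=(2L+6)A_*$. On $V^*$, extend $\psi$ by rounded monomials:

$$
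\psi'(v)=\Big(\psi(v),\ \big(\lfloor P^{3D}\xi(v)^\alpha\rfloor\big)_{|\alpha|\le D}\Big),
$$

where $\alpha$ ranges over multi-indices. This map has at most $\operatorname{poly}(A)$ coordinates, of magnitude at most $P^{\operatorname{poly}(A)}$.

Apply Lemma 5 to $(V^*,\psi')$, and then apply it again within the resulting leader set. We obtain $U^*\subseteq V^*$ of size at least $P^{1/\operatorname{poly}(A)}$ and companion sets $Y_1'(u),Y_2'(u)\subseteq V^*$ below $U^*$. They are all disjoint, since the first family lies below the second. The new packets have constant $\psi'$-sums $\sigma_1',\sigma_2'$.

Let $s\le\operatorname{poly}(A)$ be the sum of the two new packet sizes. Set $m'=\lfloor(m-3)/s\rfloor$ and $n=sm'$. For $c_1$ large enough, $m'\ge m/A^{c_1}\ge1$.

**Step 3: freeze the old companions.** Let $S_0$ be the union of $m'$ new packets of each type, led by the $2m'$ smallest points of $U^*$. Then $|S_0|=n$, and every element of $S_0$ is an old leader. Form $X_0'$ by adding the following disjoint sets to $X_0$:

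1. the old packets $Z_1(b)$ for $b\in B$;
2. the sets $\{u\}\cup Y_1(u)\cup Y_2(u)$ for $u\in S_0$;
3. $m-n-3$ old packets of type 1 and $m-n$ old packets of type 2, led by the next smallest distinct points of $U^*$.

A set in item 2 has $\psi$-sum $\sigma_1+\sigma_2-\psi(u)$. Consequently

$$
\psi(X_0'\setminus X_0)=m(\sigma_1+\sigma_2)-\psi(S_0). \tag{3}
$$

The new frame consists of $X_0'$, $V'=V^*\setminus X_0'$, $U'=U^*\setminus X_0'$, the map $\psi'$, and the new companions of points of $U'$. These companions lie in $V'$ by disjointness.

If $X_0'\cup S$ is admissible for the new frame, then $\psi'(S)=\psi'(S_0)$, and in particular $\psi(S)=\psi(S_0)$. By (3), it is also admissible for the old frame. This proves (F2). Property (F1) holds for $c_1$ large enough, since $|U'|\ge|U^*|-T$. Among the added tokens, $b^+$ lies above $U'$ and all others lie below it. This proves (F3).

**Step 4: verify (F4).** Take two newly admissible inputs $X_0'\cup S$ and $X_0'\cup\widetilde S$. Replace all states after $l$ layers by reference states. On each input, this changes the output of layer $l+1$ by at most $P\tau_l$.

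Let $x$ be a common token or the classification token, and let $q$ be one of its queries. If $x$ is in $X_0$ or is the classification token, then $q\in\mathcal Q$, and we put $u=b_0$. Otherwise $q=q_i(u)$ for some $u\in V^*\cup B$ that is **present in both inputs**. Indeed, $u=x$ works for $x\in S\cap\widetilde S$, and Step 3 adds each old companion together with its leader. Lemma 4 leaves two cases.

If $q$ is dominated, the dominating token belongs to both inputs. Each of $S\setminus\{u\}$ and $\widetilde S\setminus\{u\}$ then receives total attention weight at most $Te^{-\Lambda}$. Both attention averages are within $2PTe^{-\Lambda}$ of the attention average over $X_0'\cup\{u\}$.

If $q$ is flat, fix $v_0\in V^*$ and write the unnormalized weights as $e^{\ell(z)}$, where $\ell(z)=\langle q,z-\xi(v_0)\rangle$. Let $\pi$ be the Taylor polynomial of the exponential of degree $D-1$. On $\xi(V^*)$,

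$$
|e^{\ell(z)}-\pi(\ell(z))|\le P^{-D/A_*}=P^{-2L-6}.
$$

Each coordinate of $\pi(\ell(z))(1,z)$ is a polynomial of degree at most $D$ whose coefficients have absolute sum $O(P^{2D})$. Since $\psi'(S)=\psi'(\widetilde S)$, the sums of any monomial of degree at most $D$ over these two sets differ by at most $TP^{-3D}$. The contribution of $X_0'$ is the same on both inputs. Hence the two softmax numerators differ by $O(P^{-2L-5})$, as do the two denominators. Both denominators are at least $1/e$, because $S$ and $\widetilde S$ are nonempty, and both averages have norm at most $P$.

In either case, the attention averages differ by $O(P^{-2L-4})$. The true states of $x$ after $l+1$ layers therefore differ by at most $2P\tau_l+O(P^{-2L-3})\le\tau_{l+1}$. ∎

#### Proof of the first part

Let $X_0$ consist of the $k-1-L$ largest points of $G$, together with $0$ if needed to make $T-|X_0|$ even. Take $U=V=G\setminus X_0$, $\psi\equiv1$, and empty companion sets. This is a $(0,A_0,m_0)$-frame with $A_0=2c_0C$ and $m_0=(T-|X_0|)/2\ge T/4$. Property (F4) holds because an embedding depends only on the token's value.

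Put $A_{l+1}=A_l^{c_1}$. Lemma 6 can be applied $L$ times provided $T\ge4A_1\cdots A_L$. This holds whenever $T\ge C^{c_2}$, for a suitable $c_2=c_2(L,H,E)$.

In the final frame, exactly $k-1$ fixed tokens lie above the leaders. Form two admissible inputs from $m$ packets of each type as follows. The first $2m-1$ packets are shared and use the smallest leaders. The last packet is led by one of two larger leaders $u\ne u'$. The $k$-th largest entries of these inputs are $u$ and $u'$, which differ by at least $3\varepsilon$. By (F4), the outputs differ by at most $P^{-2}<\varepsilon$. The error therefore exceeds $\varepsilon$ on one of the inputs.

Taking $C=\lfloor T^{1/c_2}\rfloor$ proves the first part with $\gamma=1/(2c_2)$ and $T_0$ sufficiently large. ∎

#### Proof of the second part

We use a standard approximation fact.

**Lemma 7.** Let $f$ be a function on a fixed box in $\mathbb R^p$, with magnitude and Lipschitz constant at most $\lambda\ge2$. For $0<\delta<1$, some feed-forward block approximates $f$ uniformly within $\delta$, with width and parameter magnitudes $(\lambda/\delta)^{O_p(1)}$.

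*Proof.* Extend $f$ periodically by reflection. Jackson's theorem gives a trigonometric polynomial within $\delta/2$ of $f$, with degree $O_p(\lambda/\delta)$ and coefficients $O_p(\lambda)$. Each term is a function of one linear form, with polynomial Lipschitz constant. It can therefore be approximated to any inverse-polynomial precision by a staircase of polynomially many tanh steps of polynomial steepness. Add these networks. ∎

Write $F_j=F_j(X_T)$, $\eta=\varepsilon/(3k)$ and $\rho(z)=\min\{1,\max\{0,z\}\}$. After layer $j$, the classification token will hold a number $\theta_j$ satisfying

$$
F_k-3j\eta\le\theta_j\le F_j+3j\eta. \tag{4}
$$

For $j=k$ this is the required approximation. For $j=1$ it is achieved by retrieving the maximum through (1).

**The update.** Suppose (4) holds for some $j<k$. Put $t=\theta_j-3j\eta$ and

$$
f(x)=x\,\rho\Big(\frac{t-x}{\eta}\Big),\qquad g(x)=\rho\Big(\frac{x-t}{\eta}+2\Big).
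$$

Let $\mu$ be within $\eta$ of $\max_s f(x(s))$, and let $\nu$ be within $1/3$ of $\sum_s g(x(s))$. Set $w=\rho(3(\nu-k)+2)$. We claim that any $\theta_{j+1}$ within $\eta$ of $(1-w)\mu+w\theta_j$ satisfies (4).

Since $t\le F_j$, the function $f$ vanishes on the $j$ largest tokens, so $\mu\le F_{j+1}+\eta$. If $w<1$, then $\sum_s g(x(s))<k$. Hence $F_k<t-\eta$, which gives $\mu\ge F_k-\eta$. If $w>0$, then $\sum_s g(x(s))>k-1$. Hence $F_k>t-2\eta$, which gives $\theta_j\le F_{j+1}+(3j+2)\eta$. Thus each of $\mu,\theta_j$ that receives positive weight lies in $[F_k-3j\eta,\ F_{j+1}+(3j+2)\eta]$. This proves the claim.

**The implementation.** Each token stores $(x,\theta_j,f(x),g(x),1,0,0,0)$, with a dummy value of $x$ for the classification token. Output biases make the constant coordinates exact, so all tokens can issue identical queries. One head uses the stored $f(x)$ as both score and value, producing $\mu$. The other averages the stored $g(x)$ uniformly, producing $\nu/T$. They write to two empty coordinates.

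The next state is an $O(T/\eta)$-Lipschitz function of these eight coordinates on a fixed box. Approximate it within $\delta$ using Lemma 7. All tokens receive the same $\mu$ and $\nu$, and the threshold update is $1$-Lipschitz in $\theta_j$. Thus the stored copies of $x$ and $\theta_j$ drift by only $O(k\delta)$ over all layers, and the stored $f(x),g(x)$ have error $O(k\delta/\eta)$.

Take $\delta$ to be a small absolute multiple of $\eta^2/(kT)$, and take $\beta=2\eta^{-1}\log(2T)$. All the required tolerances then hold, and the cost is $(T/\varepsilon)^{O(1)}$. ∎

*Remark.* The two hard inputs share their $k-1$ largest tokens, so the lower bound also applies to $\frac1k\sum_{j\le k}F_j$, at precision $\varepsilon/k$. Running the constructions for $F_1,\dots,F_k$ side by side approximates this average in $k$ layers.

*Remark.* The lower bound uses the feed-forward blocks only through the three bounds defining $P$. It therefore holds for arbitrary tokenwise maps, provided the cost bounds their magnitudes and Lipschitz constants.

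### A.2 Formal statement and proof of Theorem 2

**Theorem 4 (Formal Version of Theorem 2).** Let $0<\varepsilon\le1/2$.

1. For $1\le k\le T$, some $(3,2,8)$-Transformer $\varepsilon$-approximates $F_k$ with parameter count, parameter magnitudes and $\log\beta$ all at most $(T/\varepsilon)^{O(1)}$.
2. Suppose a trainable positional vector may be appended to each embedded token. For fixed $k\ge2$ and sufficiently large $T$, a two-layer Transformer with $k$ heads and embedding dimension $O(k^3)$ $\varepsilon$-approximates $F_k$ at cost $(T/\varepsilon)^{O_k(1)}$.

**Proof Sketch.** In the first part, each token attends to the tokens above it and infers their number from the share of attention received by marked tokens. This counting device is the selector-width idea of Weiss et al. (2021). In the second part, each position examines $k$ disjoint groups of positions, and some position has the top $k$ tokens in different groups.

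*Proof.* **First part.** Let $\eta=\varepsilon/8$, and take all blocks accurate to $\delta=(\varepsilon/T)^c$ for a large absolute constant $c$. We may identify the inputs with their embedded copies, since this changes $F_k$ by at most $\delta$.

Layer 1 computes a common value $\theta$ within $\eta$ of $F_1$, and stores the mark $g(x)=\rho((x-\theta)/\eta+2)$. Then $\Gamma=\sum_s g(x(s))\ge1$, and $g(x)>0$ implies $x>F_1-3\eta$.

Let $\varsigma(z)=(1+\tanh(z/2))/2$ and $\lambda=\eta^{-1}\log(1/\delta)$. The first layer also stores $\varsigma(\lambda(x-2))$ and $\varsigma(-\lambda(x+1))$, each computed exactly by one tanh unit. For $z\le0$ we have $e^z/2\le\varsigma(z)\le e^z$. Set $\beta=e^{\lambda(3-4\eta)}$. In layer 2, one head can then give the query token $x$ and key token $y$ the unnormalized weight

$$
w(x,y)=\exp\big(-\beta\,\varsigma(\lambda(x-2))\,\varsigma(-\lambda(y+1))\big)
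=\exp\big(-a(x,y)\,e^{\lambda(x-y-4\eta)}\big),
$$

where $1/4\le a(x,y)\le1$. This weight lies in $[1-\delta,1]$ when $y\ge x-3\eta$, and it is at most $4\delta$ when $y\le x-5\eta$.

Put $n(x)=\sum_s w(x,x(s))$. Every marked token has weight at least $1-\delta$. With values $g$, this head therefore returns $\Gamma/n(x)$, and a uniform head returns $\Gamma/T$, each up to $O(T\delta)$. Both quantities are at least $1/T$. Their quotient yields an estimate $\nu(x)$ with

$$
\#\{s:x(s)\ge x\}-\tfrac13\le\nu(x)\le\#\{s:x(s)>x-5\eta\}+\tfrac13.
$$

After clipping the denominator below at $1/(2T)$, Lemma 7 lets the second block approximate $x\,\rho(3(\nu(x)-k)+2)$ at polynomial size. This expression equals $x$ at $x=F_k$ and vanishes for $x\ge F_k+5\eta$. Its maximum over tokens thus lies in $[F_k,F_k+5\eta]$. Layer 3 retrieves that maximum by (1).

**Second part.** Let $m=k^2$ and $b=\lceil T^{1/m}\rceil$. Label the positions by distinct words $s=(s_1,\dots,s_m)\in\{1,\dots,b\}^m$. A *test* consists of a set $I$ of $k-1$ coordinates and $k$ distinct patterns $\pi_1,\dots,\pi_k$ on $I$, each realized by some position. There are at most $m^kb^{k(k-1)}$ tests, which is at most $T$ for large $T$. Assign a test to each position so that every test is used.

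At a position with test $(I,\pi)$, let head $i$ use values $x(s)$ and scores

$$
x(s)-2\sum_{j\in I}(s_j-\pi_{i,j})^2.
$$

This is an inner product of dimension $2m+2$, with positional features of magnitude $O_k(T^2)$. Matching positions have score at least $0$, and all others have score at most $-1$. For $\beta=O(\varepsilon^{-1}\log(2T))$, the head returns the largest token among the matching positions, within $\varepsilon/4$.

The $k$ groups are disjoint, so the minimum of their maxima is at most $F_k$. Any $k$ distinct words are separated by some $k-1$ coordinates, as one sees by repeatedly adding a coordinate that splits a class. Hence some test places the top $k$ tokens in its $k$ different groups, and for that test the minimum equals $F_k$. The first block approximates this minimum by Lemma 7. Layer 2 takes the maximum over positions by (1). The total cost is $(T/\varepsilon)^{O_k(1)}$. ∎
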